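# Beyond Markov Equivalence: What Independent Mechanisms with Random Intercepts Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) estimate causal effects without being given a causal graph. They are trained on simulators that draw causal mechanisms one at a time, and they are expected to stay uncertain about whatever Markov equivalence leaves open. We determine how much of this uncertainty a broad class of simulators can retain. We consider fully observed models with positive continuous densities on compact state spaces. The mechanisms are independent, depend on all their parents, and have random intercepts. For a continuous variable the intercept is a random function, which may be arbitrarily small. The law of the mechanisms is otherwise unrestricted. When all variables are continuous, we prove that two graphs can be confused under some such prior **if and only if they have the same skeleton and the same colliders, shielded colliders included**. Of the $K!$ complete graphs, at most two survive. With categorical variables, one continuous baseline covariate that enters every other mechanism identifies the whole graph almost surely, so the ideal PFN is consistent for interventional distributions.

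## 1 Introduction

Deciding what to adjust for requires knowing which variables precede the treatment. Conditional independences reveal this only up to Markov equivalence (Verma and Pearl, 1990). For a complete graph they reveal nothing.

Do-PFN (Robertson et al., 2025) leaves the decision to a transformer pre-trained on simulated structural causal models (SCMs). Its authors show that the ideal predictor converges to an average over the SCMs that share the true observational law. They describe the remaining uncertainty in terms of the Markov equivalence class, and they list the design of priors as an open direction. Their result does not say which graphs keep positive weight in that average.

One might expect the answer to be in the designer's hands. Restrictive mechanisms, such as additive noise, can orient edges. More flexible mechanisms should then restore the ambiguity. For categorical variables this works, since Dirichlet priors have independent mechanisms and treat equivalent graphs identically.

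We show that it fails for continuous variables. Under the assumptions in the abstract, drawing the mechanisms independently already fixes the orientation of every collider, whatever functions the simulator uses.

**Our contributions**

1. **The exact equivalence relation.** For continuous variables, *collider equivalence* replaces Markov equivalence (Theorem 1). Only the data-generating prior needs random intercepts. The competing prior may be any prior with independent mechanisms. One explicit simulator shows that no finer relation holds in general.
2. **Categorical treatments.** In mixed networks, orienting the edges that have no other continuous variable among the parents of their endpoints determines all remaining edges (Theorem 2).
3. **Consistency without graph knowledge.** We give graphical conditions under which the ideal PFN converges to the true interventional distribution for every prior in our class (Corollary 3).

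## 2 Background and related work

**Graph equivalence.** A *collider* in a directed acyclic graph (DAG) is a pair of edges $i\to j\leftarrow k$. It is *shielded* if $i$ and $k$ are adjacent. Two DAGs are Markov equivalent exactly when they have the same skeleton and the same unshielded colliders (Verma and Pearl, 1990). We call them *collider equivalent* if they have the same skeleton and the same colliders.

**Priors that respect Markov equivalence.** Dirichlet and normal-Wishart priors combine independent mechanisms with equal evidence for equivalent graphs (Heckerman et al., 1995; Geiger and Heckerman, 2002). Geiger and Heckerman (1997, 2002) characterize these priors by exact independence in several factorizations of a finite-dimensional model. We work in function space and ask whether two priors can overlap at all.

**Independent mechanisms.** Janzing and Schölkopf (2010) proposed independence of mechanisms as a source of causal asymmetry. Guo et al. (2023) obtain identification when the mechanisms are redrawn across environments, and Huang et al. (2020) use independent changes along a domain or time index. Here the mechanisms are drawn once, and their dependence on a covariate may be deterministic.

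The closest works in this setting are Chalupka et al. (2016) and Dhir et al. (2024). They show that priors with independent mechanisms can discriminate the two directions of a bivariate model, generally with positive error probability. Exact identification is known under functional restrictions such as additive noise (Peters et al., 2014). To our knowledge, the orientations forced by all priors in a class like ours have not been determined.

**Amortized causal inference.** PFNs approximate posterior predictive distributions (Müller et al., 2022). Existing limit results assume identifiability under the prior or leave the conditional prior in the limit (Balazadeh et al., 2025; Robertson et al., 2025; Flaxman et al., 2026). Bellot and Dhir (2026) design priors for partial identification in discrete models.

## 3 Methodology: identification under modular priors

**Modeling assumptions.** All variables $Z_1,\dots,Z_K$ are observed. Each state space $\mathcal Z_j$ is either $[0,1]$ with Lebesgue measure (*continuous*) or a finite subset of it with at least two points and counting measure (*categorical*). A prior is a Borel law on positive continuous joint densities $p$.

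A prior is *modular along an order* $\prec$ if the joint law of the conditionals $p(z_j\mid z_{\prec j})$, $j=1,\dots,K$, is absolutely continuous with respect to a product measure. Independent mechanisms on any DAG with topological order $\prec$ give such a prior.

A prior is *regular for a DAG* $G$ if it is absolutely continuous with respect to a prior with the following properties.

- **(A1) Independence.** $p=\prod_j p_j(z_j\mid z_{\mathrm{pa}(j)})$, with independent mechanisms $p_j$.
- **(A2) Active edges.** For every edge $k\to j$ and every value of the other categorical parents of $j$, the function $p_j$ almost surely depends on $z_k$.
- **(A3) Random intercepts.** For all $h$ in a dense linear subspace $H_j\subset C(\mathcal Z_j)$, the tilt $p_j^h(z\mid u)\propto p_j(z\mid u)e^{h(z)}$ preserves the null sets of the law of $p_j$.

By the Cameron–Martin theorem (Bogachev, 1998), (A3) holds for

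$$p_j(z\mid u)\propto\exp\{V_j(z,u)+W_j(z)\},\tag{1}$$

where $V_j$ is **any** random continuous function and $W_j$ is an independent Gaussian process with full support modulo constants. The function $V_j$ may be a finite neural network, a Gaussian process, or fixed. The amplitude of $W_j$ may be arbitrarily small. For a categorical variable, $W_j$ is an ordinary bias vector.

**Which graphs can be confused.** Two priors can be told apart without error from one observational law exactly when they are mutually singular.

**Theorem 1 (Collider equivalence).**

*(a) Let all variables be continuous. Let $\Pi$ be regular for $G$, and let $\Pi'$ be modular along $\prec$. If $\Pi$ and $\Pi'$ are not mutually singular, then $\prec$ is a topological order of a DAG that is collider equivalent to $G$.*

*(b) For any mixture of variable types, there is a simulator of the form (1) whose priors $\Pi_G$ are regular, and for which $\Pi_G$ and $\Pi_{G'}$ have the same null sets whenever $G$ and $G'$ are collider equivalent.*

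Call an edge $i\to j$ *anchored* if some continuous variable other than $Z_i$ is a parent of $i$ or of $j$.

**Theorem 2 (Mixed variables).** *Let $\Pi$ be regular for $G$, and let $\Pi'$ be modular along an order $\prec$ that respects every unanchored edge of $G$. If $\Pi$ and $\Pi'$ are not mutually singular, then $\prec$ respects every edge of $G$.*

Taking $\Pi'=\Pi$ gives a precise form of the asymmetry between causal and anticausal factorizations. Along any order that these theorems exclude, the conditionals have infinite total correlation. Indeed, finite Kullback–Leibler divergence from the product of their marginal laws would imply modularity.

The proofs are in Appendices A–C. The idea is as follows. Changing the intercept of a cause shifts the log-marginal of its effect by a function of the anticausal conditional. If the anticausal factorization is modular, the law of that marginal must absorb these shifts. The same happens in the other direction. The resulting loop can be amplified, which confines it to finitely many dimensions. A continuous covariate supplies infinitely many.

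**Consistency.** Draw $G$ from a law on DAGs, draw $p$ from a prior $\Pi_G$ that is regular for $G$, and let $\mathcal D_n$ consist of $n$ independent rows from $p$. For a treatment $T$, the conditional interventional distribution (CID) is a conditional of the truncated density $p(z)/p(t\mid z_{\mathrm{pa}(T)})$. The *ideal PFN* returns its posterior mean.

**Corollary 3.** *The following hold almost surely under this prior.*

*(a) If all variables are continuous, the posterior concentrates on the collider equivalence class of the true graph. If $T$ or one of its ancestors has at least two parents, the ideal PFN converges weakly to the true CID at any fixed query.*

*(b) Allow any variable types. Suppose a fixed continuous variable is, in every graph of the prior, a root and a parent of every other node that has children. Then the posterior concentrates on the true graph, and the ideal PFN converges weakly to the true CID for every treatment and any fixed query.*

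## 4 Case studies

**Complete graphs.** All $K!$ complete DAGs on $K\ge2$ continuous variables are Markov equivalent. Under regular priors, only the order of the first two variables can remain open.

**Confounder or mediator.** The "Observed Confounder" and "Observed Mediator" graphs of Robertson et al. differ in the edge between the treatment $T$ and the covariate $X$. They are collider equivalent, so by Theorem 1(b) our assumptions do not suffice to separate them. Now add a continuous baseline variable that is a parent of both $T$ and $X$. By Corollary 3(b), every regular prior separates them.

**The role of the assumptions.** Without random intercepts, a point mass is modular along every order. Without a continuous variable, Dirichlet priors are modular along every order. Without continuity of the mechanisms, the anchor can be cut into bins and a Dirichlet table drawn in each bin.

## 5 Discussion

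For regular priors, the orientations identified above do not depend on a choice of activation functions, kernels or smoothness. The theorems therefore also restrict prior design. A simulator meant to preserve all the ambiguity of Markov equivalence must give up one of our assumptions, and making $V_j$ more expressive will not achieve this.

Three limitations remain. First, we exclude hidden variables and unbounded state spaces, and we require random intercepts. The released Do-PFN simulator is therefore not covered as it stands.

Second, the conclusions hold almost surely under the prior and come without rates. They do not contradict worst-case non-identifiability, and they concern the exact posterior rather than a trained network.

Third, for mixed variables we give sufficient conditions on each side but not the exact equivalence relation.

## A On priors that are modular in two directions

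The argument borrows compactness of admissible translations (Sudakov, 1959), invariant cones (Katok and Hasselblatt, 1995), dimension bounds by repeated covering (Mallet-Paret, 1976), and the use of curves to define directions tangent to a measure (Alberti and Marchese, 2016).

### A.1 Mathematical framework

Let $\mathcal X$ be a cube, possibly a point, and let $\mathcal T,\mathcal Y$ be products of state spaces. An element $F$ of the separable Banach space

$$E=C(\mathcal X\times\mathcal T\times\mathcal Y)/C(\mathcal X)$$

represents the conditional density $f(t,y\mid x)\propto e^F$. Let $E_T$ and $E_Y$ be the subspaces of functions of $(x,t)$ and of $(x,y)$. Put

$$m_T(F)=\log\int e^F\,dy\in E_T,\qquad m_Y(F)=\log\int e^F\,dt\in E_Y.$$

These maps are smooth, and their derivatives are conditional expectations. The element $F-m_T(F)$ encodes $f(y\mid t,x)$ and labels the coset $F+E_T$.

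Let $\lambda$ be a nonzero finite measure on $E$, normalized when convenient. Write $\lambda+s$ for its translate by $s$.

- $\lambda$ is *$T$-modular* if the law of $(m_T(F),F-m_T(F))$ is absolutely continuous with respect to a product measure. *$Y$-modular* is defined symmetrically.
- A *$T$-seed* is an $s\in E_T$ such that $\lambda+s$ is $Y$-modular.
- A *$Y$-seed* is an $s'\in E_Y$ such that $\lambda+s'$ is $T$-modular.

All these properties pass to measures $\lambda'\ll\lambda$. For seeds $s,s'$, define the smooth 2-Lipschitz maps

$$\Omega(F)=m_Y(F+s)-m_Y(F),\qquad \Omega'(F)=m_T(F+s')-m_T(F).$$

Let $\lambda^T_F$ and $\lambda^Y_F$ be the conditional laws of $\lambda$ on $F+E_T$ and $F+E_Y$. For $g\in E_T$ and $h\in E_Y$, set

$$|g|_F=d_{\rm TV}(\lambda_F^T,\lambda_F^T+g),\qquad |h|_F=d_{\rm TV}(\lambda_F^Y,\lambda_F^Y+h).$$

Both take values in $[0,1]$ and are symmetric and subadditive.

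### A.2 Seeds produce almost invariant translations

Both lemmas also hold with $T$ and $Y$ exchanged.

**Lemma 4.** *Let $\lambda$ be $Y$-modular with $T$-seed $s$. Every Borel set of positive measure contains a compact set $\mathcal K$ of positive measure such that:*

1. *$|\Omega(F')-\Omega(F)|_F\le\omega(\|F'-F\|)$ on $\mathcal K$, with $\omega$ nondecreasing and $\omega(0+)=0$;*
2. *for each $h\in E_Y$, the map $F\mapsto|h|_F$ is continuous on $\mathcal K$;*
3. *$\{h\in E_Y: |h|_F\le1/2\text{ for some }F\in\mathcal K\}$ is relatively compact.*

*Proof.* Let $\nu_F$ be the law of $m_Y$ under $\lambda_F^Y$, so that $|h|_F=d_{\rm TV}(\nu_F,\nu_F+h)$. By modularity, $F\mapsto\nu_F$ is almost everywhere a measurable map into a separable $L^1$ space.

Translation by $s$ permutes the cosets of $E_Y$, and $\Omega$ is constant on each of them. The corresponding conditional law for $\lambda+s$ is thus $\nu_F+\Omega(F)$. Since $s$ is a seed, this too is a measurable map into a separable $L^1$ space.

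Lusin's theorem gives a compact $\mathcal K$ on which both maps are continuous in total variation. This proves 2. It also proves 1, because

$$|\Omega(F')-\Omega(F)|_F\le d_{\rm TV}(\nu_F,\nu_{F'})+d_{\rm TV}\big(\nu_F+\Omega(F),\nu_{F'}+\Omega(F')\big).$$

For 3, take a compact $C$ with $\nu_F(C)>3/4$ for all $F\in\mathcal K$. If $|h|_F\le1/2$, then $\nu_F(C-h)>1/4$, so $h\in C-C$. ∎

**Lemma 5.** *In the same setting, let $\ell$ be a continuous linear functional on $E_Y$ such that $\ell(\Omega(F))$ has no atoms. Then there are $F,F'\in\operatorname{supp}\lambda$ and a nonzero $\lambda'\le\lambda$ such that $s'=\Omega(F')-\Omega(F)$ satisfies $\ell(s')\ne0$ and $\lambda'+s'\le\lambda$.*

*Proof.* Choose $F,F'$ in the support of $\lambda|_{\mathcal K}$ with $\ell(s')\ne0$, so close that $|s'|_F<1$. By continuity this inequality holds on a set of positive measure. Hence $d_{\rm TV}(\lambda,\lambda+s')<1$. Take $\lambda'=\lambda\wedge(\lambda-s')$. ∎

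If $\lambda$ is also $T$-modular, then $s'$ is a $Y$-seed for $\lambda'$.

### A.3 A trace that cannot depend on the covariate

Let $\gamma$ be a $C^1$ curve in $E$ with $\gamma(0)=0$. It *returns to $\mathcal K$ at $F$* if $\{\theta:F+\gamma(\theta)\in\mathcal K\}$ has positive Lebesgue measure in every neighborhood of $0$. We use the following condition.

**(D)** For every closed $\mathcal K$ and almost every $F\in\mathcal K$, each continuous function of $t$ alone is a limit in $E$ of velocities $\gamma'(0)$ of curves that return to $\mathcal K$ at $F$.

**Proposition 6.** *Let $\lambda$ be $T$-modular and $Y$-modular, have seeds $s,s'$, and satisfy (D). Write $f_s$ for the density represented by $F+s$. For every $F\in\operatorname{supp}\lambda$,*

$$\tau(F,x)=\iint[f_s(t\mid y,x)-f(t\mid y,x)]\,[f_{s'}(y\mid t,x)-f(y\mid t,x)]\,dt\,dy$$

*does not depend on $x$.*

*Proof.* The operator $L_F=D\Omega'(F)D\Omega(F)$ on $E_T$ acts separately at each $x$. Its fibers $L_{F,x}$ are compact operators on $C(\mathcal T)/\mathbb R$, norm-continuous in $(F,x)$.

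Each fiber is induced by a product of two integral operators that annihilate constants. Their continuous kernels are the two brackets above. This product is trace class on $L^2$, with the same nonzero eigenvalues and multiplicities. By Lidskii's theorem (Simon, 2005), these eigenvalues sum to its trace $\tau(F,x)$.

Suppose $\tau(F_*,\cdot)$ is not constant for some $F_*\in\operatorname{supp}\lambda$. Then the multiplicity of some nonzero eigenvalue is not locally constant in $x$. We can therefore choose $\rho>0$ and a smaller cube on which no eigenvalue has modulus $\rho$, and on which the multiset of eigenvalues of larger modulus is not constant. Restrict everything to this cube. All hypotheses are preserved.

**1. A cone.** The circle $|z|=\rho$ avoids the spectrum of $L_{F_*}$. It splits $E_T=E^u\oplus E^s$ into the parts with spectrum outside and inside the circle. Choose equivalent norms on these parts so that $L_{F_*}$ has minimal expansion above $\rho$ on $E^u$ and norm below $\rho$ on $E^s$. Let $\mathcal C=\{g:\|g^s\|\le\|g^u\|\}$. Every operator $L$ close enough to $L_{F_*}$ satisfies

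$$L\mathcal C\subset\mathcal C,\qquad\|(Lg)^u\|\ge\rho\|g^u\|\quad(g\in\mathcal C).\tag{2}$$

Take a closed ball $O$ around $F_*$ small enough for the following to hold.

- Property (2) holds for any average of $D\Omega'$ composed with any average of $D\Omega$, both taken over the concentric ball of twice the radius.
- For $F\in O$, the circle still splits $L_F$, and the outer subspace lies in $\{\|g^s\|\le\frac12\|g^u\|\}$.
- For $F\in O$, the outer eigenvalues of $L_{F,x}$ still vary with $x$. By continuity they take infinitely many values.

**2. A core.** Every Borel set $\mathcal A$ of positive measure contains a *core*: a set $\mathcal S$ of positive measure with $\lambda_F^T(\mathcal S),\lambda_F^Y(\mathcal S)\ge c>0$ for all $F\in\mathcal S$.

To construct it, put $c=\lambda(\mathcal A)/3$. Alternately delete all cosets of $E_T$, and then of $E_Y$, in which the remaining set has conditional mass below $c$. Each coset is emptied at most once, so the total loss is at most $2c$. The decreasing limit is a core.

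Apply Lemma 4 in both directions to get $\mathcal K\subset O$. Let $\mathcal K^r$ be its closed $r$-neighborhood. For $g\in E_T$ with $\|g\|\le r$,

$$\lambda_F^T\{F'\in\mathcal K:F'+g\notin\mathcal K\}\le\lambda_F^T(\mathcal K^r\setminus\mathcal K)+|g|_F,\tag{3}$$

and likewise for $Y$. The first term on the right tends to $0$ with $r$. By Egorov's theorem, there is a core $\mathcal S\subset\mathcal K$, with constant $c$, on which this convergence is uniform in both directions and the conclusion of (D) holds.

Fix $\delta=c/8$ and an integer $M\ge2/\rho$. Choose $\eta>0$ so that $2\eta$ is below the radius of $O$, $M\omega(2\eta)\le\delta$, and the first term on the right of (3) is at most $c/4$ on $\mathcal S$ for $r=2\eta$. Then

$$F\in\mathcal S,\ \|g\|\le2\eta,\ |g|_F\le2\delta\quad\Longrightarrow\quad\lambda_F^T\{F'\in\mathcal S:F'+g\in\mathcal K\}\ge c/2,\tag{4}$$

and likewise for $Y$.

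**3. An upper bound on dimension.** Call $\Gamma\subset E_T$ an *$r$-family* if two conditions hold. Some $F\in\mathcal S$ has $|g|_F\le\delta$ for all $g\in\Gamma$. And every difference $v$ of distinct elements has $v\in\mathcal C$ and $\|v^u\|\ge r$.

All families lie in one compact set by Lemma 4. So the largest size $N(r)$ of an $r$-family is finite, and equals $1$ for large $r$. Cover that compact set by $J$ sets of diameter at most $\eta$.

Given an $r$-family, keep a fraction at least $1/J$ lying in one of these sets, and subtract one of the kept elements. Now $\|g\|\le\eta$ and $|g|_F\le2\delta$. By (4) and averaging, a single $F_1\in\mathcal S$ has $F_1+g\in\mathcal K$ for a fraction at least $c/2$ of the elements. For these,

$$h(g)=\Omega(F_1+g)-\Omega(F_1)$$

satisfies $\|h(g)\|\le2\eta$ and $|h(g)|_{F_1}\le\delta$. Applying (4) again gives a single $F_2\in\mathcal S$ with $F_2+h(g)\in\mathcal K$ for a further fraction at least $c/2$. For these,

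$$\Phi(g)=M\,[\Omega'(F_2+h(g))-\Omega'(F_2)]$$

satisfies $|\Phi(g)|_{F_2}\le M\omega(2\eta)\le\delta$.

By the mean value formula, $\Phi(g)-\Phi(g')=ML(g-g')$ for an operator $L$ satisfying (2). The images thus form a $2r$-family. Hence $N(r)\le4Jc^{-2}N(2r)$, and

$$N(r)=O(r^{-d})\quad\text{as }r\to0,\qquad d=\log_2(4Jc^{-2}).\tag{5}$$

**4. Transporting tangent vectors.** Call a vector in $E_T$ or $E_Y$ *$F$-tangent* if it equals $\gamma'(0)$ for a $C^1$ curve in that subspace with $\gamma(0)=0$ such that

$$I_\varepsilon=\{|\theta|<\varepsilon:|\gamma(\theta)|_F<\varepsilon\}$$

has positive measure for every $\varepsilon>0$. We need two facts.

(i) If $\gamma$ returns to $\mathcal K$ at $F\in\mathcal K$, then $D\Omega(F)\gamma'(0)$ and $D\Omega'(F)\gamma'(0)$ are $F$-tangent. This is Lemma 4 applied to $\Omega(F+\gamma(\theta))-\Omega(F)$ and to its counterpart for $\Omega'$.

(ii) The curve of an $F$-tangent vector in $E_T$ returns to $\mathcal K$ at $\lambda_F^T$-almost every $F'\in\mathcal K$, and likewise for $Y$. To see this, let $\mathcal N_\varepsilon$ be the set of $F'\in\mathcal K$ with $F'+\gamma(\theta)\notin\mathcal K$ for almost all $|\theta|<\varepsilon$. Averaging (3) over $I_\varepsilon$ gives $\lambda_F^T(\mathcal N_\varepsilon)\to0$. These sets increase as $\varepsilon$ decreases, so they are all null.

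**5. A lower bound on dimension.** Fix $F_0\in\operatorname{supp}(\lambda|_{\mathcal S})$, write $L_0=L_{F_0}$, and take an integer $n>d$. There are distinct fiber eigenvalues $z_1,\dots,z_n$ of modulus above $\rho$. Evaluating in the corresponding fibers gives complex functionals $\ell_k$ with $\ell_kL_0=z_k\ell_k$. Choose $g_0\in C(\mathcal T)$ on which none of them vanishes.

The $\ell_k$ annihilate the inner subspace of $L_0$. By the Vandermonde determinant, $g_0,\dots,L_0^{n-1}g_0$ span an $n$-dimensional space that meets this subspace only in $0$. For large $q$, the vectors

$$L_0^{q}g_0,\ \dots,\ L_0^{q+n-1}g_0\tag{6}$$

are therefore independent, and their nonzero combinations lie in the interior of $\mathcal C$. These properties survive small perturbations.

Take a core $\mathcal S'\subset\mathcal S$ in an arbitrarily small ball around $F_0$. Choose points $F_1,F_2,\dots\in\mathcal S'$ successively, moving alternately within cosets of $E_Y$ and of $E_T$. At each move avoid the null sets in (ii) for all tangent vectors currently held. Then (i) transports these vectors by $D\Omega$ at odd steps and by $D\Omega'$ at even steps. At each odd step, also use (D) to add a returning curve with velocity arbitrarily close to $g_0$.

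After $2(q+n-1)$ steps we reach one $F\in\mathcal S$ with $F$-tangent vectors arbitrarily close to (6). Let $\gamma_1,\dots,\gamma_n$ be their curves. Near $0\in\mathbb R^n$, the map $\Psi(\theta)=\sum_k\gamma_k(\theta_k)$ is bi-Lipschitz and has all its secants in $\mathcal C$. By subadditivity, $|\Psi(\theta)|_F\le\delta$ on a subset of this neighborhood with positive $n$-dimensional measure. Thus $N(r)\ge c'r^{-n}$ for some $c'>0$ and all small $r$, contradicting (5). ∎

## B Proof of Theorems 1(a) and 2

We may assume that $\Pi$ itself satisfies (A1)–(A3). Let $\Lambda=\Pi\wedge\Pi'\ne0$. To *shrink* $\Lambda$ is to replace it by a nonzero measure that is absolutely continuous with respect to it. A shrinking of an image of $\Lambda$ lifts to $\Lambda$ through its density. Fix a topological order of $G$.

### B.1 Continuation in the intercepts

Write $p^h$ for the network whose mechanisms are tilted by $h=(h_k)$.

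**Lemma 7.** *Let $N$ be Borel and let $H\subset\prod_kH_k$ be a finite-dimensional subspace. For $\Pi$-almost every $p\in N$, the set $\{h\in H:p^h\in N\}$ has Lebesgue density one at $0$.*

*Proof.* Let $N'$ be the exceptional set. For every $p$, the density theorem shows that $\{h:p^h\in N'\}$ is Lebesgue null. Fubini's theorem and (A3) give $\Pi(N')=0$. ∎

For probability measures $\pi_k$ on $\mathcal Z_k$, let $p^\pi$ be the network with mechanisms

$$\frac{p_k(z\mid u)\,\pi_k(dz)}{\int p_k(w\mid u)\,\pi_k(dw)}.$$

Tilts give a weakly dense set of $\pi$. The density of $p^\pi$ with respect to $\bigotimes_k\pi_k$ is positive and continuous on the whole state space, and it converges uniformly when $\pi$ converges weakly.

For fixed seeds, the quantities $\tau$ and the differences of values of $\Omega$ or $\Omega'$ are real-analytic in the tilts. They keep their form under this change of reference measure, so they extend continuously to all $\pi$. Applying Lemma 7 to an increasing sequence of subspaces with dense union gives the following principle.

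**(C)** If such a quantity, or a difference of two of them, equals a constant on $N$, then for almost every $p\in N$ it equals that constant at every $p^\pi$.

### B.2 Removing one node

We remove nodes from the end of $\prec$. Call an initial segment $U$ of $\prec$ *reduced* if the following hold.

- **(R1)** Each node of $U$ is *intact*, meaning that all its parents lie in $U$, or is an *orphan*, meaning that it has exactly one parent and this parent lies outside $U$. The proper ancestors of the orphans form disjoint directed paths outside $U$, one for each orphan.
- **(R2)** Each orphan $r$ has a nonconstant $s_r\in C(\mathcal Z_r)$ such that the law under $\Lambda$ of the density proportional to $p_Ue^{s_r}$ is absolutely continuous with respect to the law of $p_U$ under $\Pi'$.

Here $p_U$ is the marginal on $U$. By (R1), it is the product of the intact mechanisms and the orphans' marginals, and these factors are independent under $\Pi$. The set of all nodes is reduced, and shrinking preserves (R2).

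**Proposition 8.** *Let $U$ be reduced with $\prec$-last node $i$, and let $j\in U$ be a child of $i$. Let $x$ collect the variables of $U\setminus\{i\}$ that precede $j$ in the topological order. Then, $\Lambda$-almost surely, the law of $(Z_i,Z_j)$ given $x$ is constant on each connected component of the range of $x$.*

*Proof.* Fix a component $\mathcal X$, which is a cube. Put $T=Z_i$, and let $Y$ consist of $Z_j$ and the topologically later variables of $U$. Let $\lambda$ be the law under $\Lambda$ of $F=\log p(t,y\mid x)$. It is $T$-modular by the factorization of $p_U$. It is $Y$-modular because $i$ is last in $\prec$.

**1. Condition (D) and a first seed.** Tilt the mechanism of $i$ by $\theta h$ with $h\in H_i$. If $i$ is intact, $F$ moves to $F+\theta h$. If $i$ is an orphan with parent $r$, the velocity is

$$h-\mathbb E\big[\mathbb E[h(Z_i)\mid Z_r]\mid Z_i\big].$$

The subtracted operator has a positive kernel, so it strictly contracts oscillation. In both cases the velocities are dense in $C(\mathcal T)/\mathbb R$. Lemma 7, applied to countably many $h$, gives (D) for $\Lambda$ and for all its shrinkings.

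Any shrinking of $\Lambda$ can be shrunk further so that it has a nonconstant $T$-seed depending on $t$ alone. For an orphan, use $s_i$ from (R2). For an intact node, fix a nonconstant $h\in H_i$ and let $N=\{d\Lambda/d\Pi>0\}$. By Lemma 7 and Fubini's theorem, $\{p:p^{\theta h}\in N\}$ has positive $\Lambda$-measure for some $\theta\ne0$. Restrict to this set. By (A3), the tilted measure is absolutely continuous with respect to the previous $\Lambda$, so $\theta h$ is a seed.

**2. Reduction to four points.** For $t_0,t_1\in\mathcal Z_i$ and $y_0,y_1\in\mathcal Z_j$, set

$$a(x)=\log\frac{p(t_1\mid x)}{p(t_0\mid x)},\qquad\beta_k(x)=\log\frac{p_j(y_1\mid t_k,x)}{p_j(y_0\mid t_k,x)},\qquad\kappa=\beta_1-\beta_0.$$

By (A2), $Z_i$ and $Z_j$ are dependent at some $x_0\in\mathcal X$. We claim that if $a,\beta_0,\beta_1$ are constant whenever $\kappa(x_0)\ne0$, then the proposition holds.

Indeed, each $t_0$ has a partner $t_1$ whose likelihood ratio at $x_0$ is not constant. Any two values of $Z_j$ either have different ratios or both differ in ratio from a third value. So $p_j(\cdot\mid t_0,x)$ does not depend on $x$. Linking values of $Z_i$ through a third value in the same way shows that $p(t\mid x)$ does not depend on $x$.

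Suppose the proposition fails. The failure conditions are open, so we can shrink $\Lambda$ and fix $x_0,t_0,t_1,y_0,y_1$ from countable dense sets such that, almost surely,

$$\kappa(x_0)\ne0\quad\text{and}\quad(a,\beta_0,\beta_1)\text{ is not constant on }\mathcal X.\tag{7}$$

Concentrate $\pi_i$ on $\{t_0,t_1\}$ and $\pi_j$ on $\{y_0,y_1\}$. For the other nodes of $Y$, take point masses at fixed values, which we append to $y_0$ and $y_1$. Leave the remaining mechanisms unchanged. Under $p^\pi$, the log-odds of $Y$ given $t_0$ and of $T$ given $y_0$ are

$$v=\beta_0(x)+\theta',\qquad u=a(x)+\theta+\log\frac{1+e^{v}}{1+e^{v+\kappa(x)}}.\tag{8}$$

Here $\theta,\theta'$ do not depend on $x$, and they range over $\mathbb R^2$ as the two-point weights vary.

**3. Seeds that separate these points.** For seeds $s,s'$, write

$$\alpha(x)=s(x,t_1)-s(x,t_0),\qquad\alpha'(x)=s'(x,y_1)-s'(x,y_0).$$

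At $p^\pi$ and $x=x_0$,

$$\Omega(F)(x_0,y_1)-\Omega(F)(x_0,y_0)=\phi(u+\kappa)-\phi(u),\qquad\phi(u)=\log\frac{1+e^{u+\alpha}}{1+e^u}.$$

If $\alpha\kappa\ne0$, this expression is nonzero and tends to $0$ as $u\to\infty$. By (C), the left side has no atoms under $\Lambda$. After shrinking, Lemma 5 gives a $Y$-seed with $\alpha'(x_0)\ne0$. Symmetrically, such a $Y$-seed gives a $T$-seed with $\alpha(x_0)\ne0$.

The seed from Step 1 might agree at $t_0$ and $t_1$. In that case choose $t_2$ where it has a different value. Log odds ratios add, so one of the pairs $(t_0,t_2)$ and $(t_2,t_1)$ has nonzero $\kappa(x_0)$ on a set of positive measure. Use that pair to obtain the $Y$-seed, and then obtain a new $T$-seed for $(t_0,t_1)$. We may therefore assume $\alpha(x_0)\alpha'(x_0)\ne0$.

**4. Evaluating the trace.** Let $\sigma$ be the logistic function and put

$$\Delta_{\kappa,\alpha}(u)=\sigma(u+\kappa+\alpha)-\sigma(u+\kappa)-\sigma(u+\alpha)+\sigma(u).$$

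At $p^\pi$, the trace is a sum of four terms and equals

$$\tau=\Delta_{\kappa,\alpha}(u)\,\Delta_{\kappa,\alpha'}(v).\tag{9}$$

By Proposition 6 and (C), for almost every $p$ this is independent of $x$ for all $\theta,\theta'$.

If $\kappa\alpha\ne0$, the poles of $\Delta_{\kappa,\alpha}$ have real parts exactly $0,-\kappa,-\alpha,-\kappa-\alpha$. No pole cancels, since only terms of equal sign can share one. If $\kappa\alpha=0$, the function vanishes.

Fix $\theta'$ outside the discrete set where the second factor of (9) vanishes at $x_0$. Then (9) is the same nonzero meromorphic function of $\theta$ for every $x$. The continuous functions $u-\theta$ and $u-\theta+\kappa$ of $x$ therefore take values in a fixed finite set, so they are constant. In particular, $\kappa$ is constant.

Letting $\theta'\to-\infty$ in (8) shows that $a$ is constant. Since $\kappa\ne0$, the logarithm in (8) is strictly monotone in $v$, so $\beta_0$ is constant too. This contradicts (7). ∎

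### B.3 Completing the proofs

*Proof of Theorem 2.* Suppose only sinks have been removed, so that the current segment $U$ has no orphans. If its last node $i$ has children in $U$, let $j$ be the topologically first. The order $\prec$ reverses $i\to j$, so this edge is anchored.

No descendant of $i$ occurs in $x$. The law in Proposition 8 is therefore $p_ip_j$, which by (A2) varies with the anchor. This is a contradiction. Hence $i$ is a sink of $U$ and can be removed. ∎

*Proof of Theorem 1(a).* Let $U$ be reduced with last node $i$. If $i$ has no child in $U$, then $U\setminus\{i\}$ is reduced.

Otherwise let $j$ be its topologically last child in $U$. The range of $x$ is connected, so Proposition 8 makes $(Z_i,Z_j)$ independent of $x$. The variables in $x$ include all other parents of $j$ and all other neighbors of $i$ in $U$. By (A2), it follows that

$$\mathrm{pa}(j)=\{i\},\quad\text{and }j\text{ is the only neighbor of }i\text{ in }U.\tag{10}$$

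Removing $i$ makes $j$ an orphan and preserves (R1). It preserves (R2) for the other orphans, because their tilts commute with marginalizing $Z_i$.

To obtain $s_j$, take $\mathcal X$ to be a point, $T=Z_i$ and $Y=Z_{U\setminus\{i\}}$. The law of $\log p_U$ is $Y$-modular. Since $i$ has no parent in $U$, Step 1 provides a nonconstant seed $s$. By (10),

$$\Omega(F)=\log\mathbb E[e^{s(Z_i)}\mid Z_j]$$

depends only on $z_j$. Two nonconstant maps on a set always separate some common pair of points. After shrinking, we can thus fix four points with $\alpha\kappa\ne0$. Step 3 and Lemma 5 give a nonconstant function $s_j$ of $z_j$ with $\lambda'+s_j\le\lambda$. Marginalizing $Z_i$ yields (R2).

The removal thus continues through all nodes. Redirect the edges of $G$ along $\prec$. By (10), each reversed edge is the only edge into its head, both before and after redirection. No collider is created or destroyed. ∎

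## C Proof of Theorem 1(b) and Corollary 3

Let $R$ be the set of nodes $j$ such that neither $j$ nor any ancestor of $j$ has two or more parents in $G$. Let $G'$ be collider equivalent to $G$.

Every $j\notin R$ has the same parents in both graphs. This is immediate if $j$ has at least two parents. Otherwise its single parent $i$ lies outside $R$ and, by induction, keeps its parents. So $i\to j$ is not reversed, and a second parent of $j$ would create a collider.

By symmetry, $R$ is the same for both graphs. It is closed under taking ancestors, and on it the graphs are two rootings of the same forest.

*Proof of Theorem 1(b).* In (1), let the $W_j$ be independent Brownian motions restricted to $\mathcal Z_j$. Let $V_j=0$ at roots. Elsewhere let the $V_j$ be independent centered Gaussian processes with covariance $e^{-\|w-w'\|^2}$. These priors satisfy (A1)–(A3).

The mechanisms outside $R$ have the same law for $G$ and $G'$ and are independent of $p_R$. On $R$, write $V_{ij}$ for the field attached to an edge. Its law does not depend on the orientation. Up to a constant,

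$$\log p_R=\sum_{\{i,j\}}V_{ij}(z_i,z_j)+\sum_i\widetilde W_i(z_i),\qquad \widetilde W_i=W_i-\sum_{j\in R:\,i\to j}\log\int e^{V_{ij}(\cdot,z)+W_j(z)}\,dz.$$

Condition on the fields and proceed from the leaves to the roots. Each subtracted function is smooth and is determined by the previous steps. Modulo constants it is therefore a Cameron–Martin shift of $W_i$.

Hence $(V,\widetilde W)$ has the same null sets as $(V,W)$, modulo constants, for every rooting. The density $p_R$ is the same function of $(V,\widetilde W)$ in each case. ∎

*Proof of Corollary 3.* In (a), suppose $\Pi_G$ and $\Pi_{G'}$ are not mutually singular. Apply Theorem 1(a) to a topological order of $G'$. This gives a DAG $\widetilde G$ with that order that is collider equivalent, and hence Markov equivalent, to $G$.

On the overlap of the two priors, $p$ factorizes along $\widetilde G$ while every edge of $G'$ is active. Thus $G'\subset\widetilde G$. Exchanging $G$ and $G'$ shows that the edge counts agree, so $G'=\widetilde G$.

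In (b), every edge that does not leave the baseline variable is anchored. Apply Theorem 2 to a topological order of $G'$ that starts with this variable. If the priors overlap, the graphs share that order, and (A2) gives $G=G'$.

The remaining step is the martingale argument of Doob (1949). The infinite sample determines $p$, so posterior means converge almost surely to conditional expectations given $p$. Given $p$, any graph whose prior is singular to that of the true graph has probability zero.

All remaining graphs give $T$ the same parents. In (a) this holds because $T\notin R$, and in (b) because only one graph remains. The CID is determined by $p$ and these parents. Applying martingale convergence to a countable dense set of continuous test functions gives weak convergence. ∎
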